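# A Short Proof of the False Positive Guarantee for Conformal Distributed Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the performance guarantees of communication-constrained distributed conformal risk control (CD-CRC), a protocol for sensor networks due to Zhu *et al.* Their main theorem bounds the false positive rate (FPR) in terms of that of the best sensor. Its proof invokes the regret bound of the AdaHedge algorithm, whose standard derivation goes through Bernstein's inequality and a separate analysis of the cumulative variance. We replace this route with one elementary inequality, which bounds the mixability gap directly and holds at every learning rate. The resulting proof involves no variance and needs no upper bound on the global threshold. It covers the full parameter range and gives a smaller error term. It also lowers the constant $16/3$ in the AdaHedge bound to $4$.

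## I. Introduction

A server that fuses the decisions of remote sensors should miss few relevant labels, raise few false alarms, and use little bandwidth. When no statistical model of the observations is available, guarantees on these three quantities must hold for every data sequence.

### A. Distributed Remote Inference

Zhu *et al.* [1] obtained such guarantees for CD-CRC. In this protocol, local thresholds regulate the communication load, a global threshold regulates the false negative rate (FNR), and combining weights track the sensor with the lowest FPR. The FNR and load guarantees follow by summing the threshold updates. The main result, [1, Theorem 4], is the FPR guarantee. It is derived from the AdaHedge regret bound [2, Theorem 8], which contains most of the difficulty.

### B. Bounding the Mixability Gap

The regret of AdaHedge is governed by the *mixability gap* $h-m$. Here $h$ is the weighted mean of the losses in a round, and $m$ is their exponential mean at learning rate $\eta$. The analysis in [2] compares this gap with a variance, which must later be eliminated. We use instead the inequality

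$$h-m\le \frac{\eta}{2}\,(h-\ell_{\min})(\ell_{\max}-m),\tag{1}$$

where $\ell_{\min}$ and $\ell_{\max}$ are the extreme losses of the round. With $h$ in one factor and $m$ in the other, it holds for all $\eta>0$ without a correction term. Its right-hand side is also linear in $\eta$, which is the form that the AdaHedge learning rate calls for.

### C. Related Work

*Conformal Risk Control:* The threshold arguments below are those of online conformal prediction [3] and online risk control [4], as adapted in [1]. Gasparin and Ramdas [5] bounded the size of a weighted vote by combining Markov's inequality with AdaHedge, and [1] extended this to a moving threshold. We keep that reduction. Both works cite the regret bound from [2].

*Adaptive Exponential Weights:* The closest earlier proof is that of de Rooij, van Erven, Grünwald, and Koolen [2], which refines [6]. To our knowledge, it is the simplest existing proof of the regret bound needed here. We retain its potential argument, which it credits to Kalnishkan and Vyugin [7]. We also retain its telescoping of the squared cumulative gap, its reduction to the case of positive regret, and its closing quadratic inequality.

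The analyses in [8, Sec. 7.6] and [9] bound the regret through per-round norms or ranges of the losses. Such bounds can grow as $\sqrt T$ when one sensor has zero FPR, whereas [1, Theorem 4] then allows only a constant regret term. Reference [10] generalizes the tuning rule and slightly improves the bound for a variant with a different update.

*Elementary Inequalities:* The proof of (1) starts from the chord bound used in Hoeffding's lemma [11]. Dividing (1) by $\eta$ and letting $\eta\to0$ recovers the Bhatia–Davis variance inequality [12]. We are not aware of an earlier statement of (1). To sum over rounds, we use the classical variational formula for the parallel sum $xy/(x+y)$; see, e.g., [13].

### D. Contributions and Organization

The contributions are as follows.

- We prove (1) and deduce the AdaHedge regret bound from it, with $4\ln K+2$ in place of $\frac{16}{3}\ln K+2$.
- We obtain [1, Theorem 4] for the unmodified protocol, with a smaller error term. No cited result is assumed in the proofs.

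Sec. II fixes the model, and Sec. III recalls CD-CRC. Sec. IV states the results, including the two constraint guarantees of [1] for completeness, and compares the proofs. Sec. V concludes. All proofs are in the Appendix.

## II. System Model and Problem Definition

### A. Setting

There are $K\ge2$ sensors and an arbitrary sequence of label vectors $Y^t\in\{0,1\}^L$. At time $t$, sensor $k$ holds arbitrary scores $S_k^t\in[0,1]^L$ and reports $U_k^t=\mathbf 1\{S_k^t\ge\lambda_k^t\}$, with the comparison taken entrywise. The report costs $B_k^t\in[0,1]$, and $B_k^t=0$ if $\lambda_k^t\le0$. Given a probability vector $\beta^t$ and a threshold $\theta^t$, the server forms

$$R^t=\sum_{k=1}^K\beta_k^tU_k^t,\qquad V^t=\mathbf 1\{R^t\ge\theta^t\}.\tag{2}$$

### B. Design Problem

The FNR $N^t$ is the average of $1-V_l^t$ over the labels with $Y_l^t=1$. The global FPR $P^t$ and the local FPR $P_k^t$ are the averages of $V_l^t$ and $U_{k,l}^t$, respectively, over the labels with $Y_l^t=0$. These definitions presuppose, as in [1], that both sets of labels are nonempty.

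The aim is a small long-term FPR, subject to a long-term FNR of at most $\alpha\in[0,1]$ and a long-term total load of at most $C$.

## III. Communication-Constrained Distributed Conformal Risk Control

This section recalls the protocol of [1]. Its parameters are step sizes $\gamma,\mu>0$ and an offset $\delta$ satisfying

$$a:=\delta-\mu(1-\alpha)>0.\tag{3}$$

### A. Local Threshold Update

The sensors receive target capacities $C_k^t\ge0$ that sum to $C$. They set $\lambda_k^{t+1}=\lambda_k^t-\gamma\Delta\lambda_k^t$, where

$$\Delta\lambda_k^t=\begin{cases}B_k^t-C_k^t,& B_k^t>C_k^t,\\ \max\{N^t-\alpha,\ B_k^t-C_k^t\},& B_k^t\le C_k^t,\ \lambda_k^t\ge-\gamma,\\ 0,& B_k^t\le C_k^t,\ \lambda_k^t<-\gamma.\end{cases}\tag{4}$$

We allow any initialization $\lambda_k^1\ge-2\gamma$, including the choice $\lambda_k^1=0$ of [1].

### B. Global Threshold Update

The server uses

$$\theta^t=\tilde\theta^t-\delta,\qquad \tilde\theta^{t+1}=\tilde\theta^t-\mu(N^t-\alpha).\tag{5}$$

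We allow any $\tilde\theta^1\ge a$, including the choice $\tilde\theta^1=\delta$ of [1]. Appendix A shows that

$$\tilde\theta^t\ge a\quad\text{for all }t.\tag{6}$$

### C. Combining Weights Update

The weights are those of AdaHedge for the losses $\ell_k^t=P_k^t/\tilde\theta^t$. With $\Lambda_k^t=\sum_{\tau\le t}\ell_k^\tau$, they are

$$\beta_k^t=\frac{\exp(-\eta^t\Lambda_k^{t-1})}{\sum_j\exp(-\eta^t\Lambda_j^{t-1})},\qquad \eta^t=\frac{\ln K}{\Gamma^{t-1}},\tag{7}$$

where

$$h^t=\sum_k\beta_k^t\ell_k^t,\qquad m^t=-\frac1{\eta^t}\ln\sum_k\beta_k^te^{-\eta^t\ell_k^t},\qquad \Gamma^t=\sum_{\tau\le t}(h^\tau-m^\tau).\tag{8}$$

Write $\ell_{\min}^t$ and $\ell_{\max}^t$ for the extreme losses at time $t$. Jensen's inequality gives

$$\ell_{\min}^t\le m^t\le h^t\le\ell_{\max}^t,\tag{9}$$

so $\Gamma^t$ is nondecreasing and $\eta^t$ is nonincreasing.

While $\Gamma^{t-1}=0$, we take $\eta^t=\infty$, uniform weights, and $m^t=\ell_{\min}^t$. Such a round has $h^t=m^t$ only if its $K$ losses coincide. Hence all $\Lambda_k^{t-1}$ are equal whenever $\Gamma^{t-1}=0$, and this convention is the limit of (7)–(8) as $\eta^t\to\infty$.

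## IV. Theoretical Analysis

Throughout, $T\ge1$ is arbitrary, and sums and maxima over $t$ run from $1$ to $T$.

### A. Long-term FNR Constraint

**Theorem 1** ([1, Theorem 2])**.** *CD-CRC satisfies*

$$\frac1T\sum_tN^t<\alpha+\frac{\tilde\theta^1}{\mu T}.$$

*Proof:* See Appendix A.

### B. Long-term Communication Constraint

**Theorem 2** ([1, Theorem 3])**.** *CD-CRC satisfies*

$$\frac1T\sum_t\sum_kB_k^t\le C+\frac{\sum_k(\lambda_k^1+2\gamma)}{\gamma T}.$$

*Proof:* See Appendix B.

### C. Long-term FPR Objective

We start with (1) in normalized form.

**Lemma 1.** *Let $Z$ be a random variable with values in $[0,s]$, and put $h=\mathbb E[Z]$ and $m=-\ln\mathbb E[e^{-Z}]$. Then*

$$h-m\le\tfrac12\,h\,(s-m).$$

*Proof:* See Appendix C.

Inequality (1) is the case $Z=\eta(\ell_j-\ell_{\min})$ and $s=\eta(\ell_{\max}-\ell_{\min})$, with the index $j$ drawn according to the weights. Summing it over time leads to the regret bound.

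**Lemma 2.** *Apply (7)–(8) to arbitrary real losses, and fix an index $k$. Suppose that*

$$\max_t(\ell_{\max}^t-\ell_{\min}^t)\le d,\qquad \sum_t(\ell_k^t-\ell_{\min}^t)\le w_-,\qquad \sum_t(\ell_{\max}^t-\ell_k^t)\le w_+,$$

*with $w_-+w_+>0$. Then*

$$\sum_t(h^t-\ell_k^t)\le2\sqrt{d\ln K\,\frac{w_-w_+}{w_-+w_+}}+(4\ln K+2)\,d.\tag{10}$$

*Proof:* See Appendix D.

To state the main result, define

$$\Sigma_{\min}=\sum_t\min_kP_k^t,\qquad \Sigma_*=\min_k\sum_tP_k^t,\qquad \Sigma_{\max}=\sum_t\max_kP_k^t.$$

Let $\mathcal P^*=\Sigma_*/T$ be the average FPR of the best sensor, and let $D=\max_t(\max_kP_k^t-\min_kP_k^t)$. With $b=1+\delta+\mu\alpha$, the error term of [1, Theorem 4] is

$$\sigma=\frac2T\sqrt{\frac ba\cdot\frac{D\ln K}{\Sigma_{\max}-\Sigma_{\min}}\Big(\frac{\Sigma_{\max}}a-\frac{\Sigma_*}b\Big)\Big(\frac{\Sigma_*}a-\frac{\Sigma_{\min}}b\Big)}+\frac{(\frac{16}3\ln K+2)D}{aT}.\tag{11}$$

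Ours is

$$\sigma_0=\frac2{aT}\sqrt{D\ln K\,\frac{(\Sigma_{\max}-\Sigma_*)(\Sigma_*-\Sigma_{\min})}{\Sigma_{\max}-\Sigma_{\min}}}+\frac{(4\ln K+2)D}{aT}.\tag{12}$$

Both are read as zero when $D=0$.

**Theorem 3.** *CD-CRC satisfies*

$$\frac1T\sum_tP^t\le\frac{\mathcal P^*}{\delta-\mu(1-\alpha)}+\sigma_0+\frac\delta T\sum_t\frac1{\tilde\theta^t}.\tag{13}$$

*Moreover, $\sigma_0\le\sigma$. In particular, (13) holds with $\sigma$ in place of $\sigma_0$, which is [1, Theorem 4].*

*Proof:* See Appendix E.

The square-root term of (12) is smaller than that of (11) by a factor of at least $\sqrt{b/a}$. This factor is $11$ for the parameters $\mu=0.2$ and $a=0.01$ used in the experiments of [1]. The first and last terms on the right of (13) are the same as in [1], so the asymptotic guarantee is unchanged.

### D. Comparison with the Existing Proof

The table lists the steps in which the two proofs differ. Lemma numbers for [2] follow its arXiv version.

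| Task | Proof in [1], [2] | Present proof |
|---|---|---|
| Bound one gap | Bernstein's inequality, quoted in [2, Lemma 4] | Lemma 1, proved in full |
| Make the bound linear in $\eta$ | Rearrange it and prove $\frac{e^z-z^2/2-z-1}{ze^z-z^2-z}\le\frac13$ by Taylor expansion [2, Lemma 5] | Not needed |
| Eliminate the variance | Bhatia–Davis inequality | Not needed |
| Sum over rounds | Jensen's inequality, then a comparison of the learner's loss with the best loss [2, Lemma 7] | Add the linear bounds (16) |
| Remove the scaling by $\tilde\theta^t$ | Upper and lower bounds on $\tilde\theta^t$ | The lower bound (6) |

## V. Conclusions

The FPR guarantee of CD-CRC follows from Markov's inequality, the usual exponential-weights potential, and one elementary bound on the mixability gap. This proof avoids the variance analysis on which the earlier one rests, and it improves the error term. It does not recover the variance-dependent regret bound [2, Theorem 6], which the guarantee does not require.

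## References

[1] M. Zhu, M. Zecchin, S. Park, C. Guo, C. Feng, P. Popovski, and O. Simeone, "Conformal distributed remote inference in sensor networks under reliability and communication constraints," arXiv:2409.07902, 2024.

[2] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *J. Mach. Learn. Res.*, vol. 15, pp. 1281–1316, 2014. Earlier version: arXiv:1301.0534.

[3] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 34, 2021.

[4] S. Feldman, L. Ringel, S. Bates, and Y. Romano, "Achieving risk control in online learning settings," arXiv:2205.09095, 2022.

[5] M. Gasparin and A. Ramdas, "Conformal online model aggregation," arXiv:2403.15527, 2024.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, pp. 321–352, 2007.

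[7] Y. Kalnishkan and M. V. Vyugin, "The weak aggregating algorithm and weak mixability," in *Proc. Conf. Learn. Theory*, 2005.

[8] F. Orabona, "Online learning: A modern introduction using convex optimization," arXiv:1912.13213.

[9] V. Aggarwal, "Parameter-free dynamic regret under heavy-tailed noise," arXiv:2607.27073, 2026.

[10] L. Orseau and M. Hutter, "Isotuning with applications to scale-free online learning," arXiv:2112.14586.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[12] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, pp. 353–357, 2000.

[13] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

## Appendix

### A. Proof of (6) and of Theorem 1

If $\tilde\theta^t\le\delta$, then every label is selected, so $N^t=0$ and $\tilde\theta^{t+1}\ge\tilde\theta^t$. Otherwise $\tilde\theta^{t+1}>\delta-\mu(1-\alpha)=a$. Induction gives (6). Summing (5) then yields $\mu\sum_t(N^t-\alpha)=\tilde\theta^1-\tilde\theta^{T+1}<\tilde\theta^1$. ∎

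### B. Proof of Theorem 2

If $\lambda_k^t<-\gamma$, then $B_k^t=0$ and the threshold does not move. Otherwise it falls by at most $\gamma$. Hence $\lambda_k^t\ge-2\gamma$ for all $t$. Every case of (4) has $\Delta\lambda_k^t\ge B_k^t-C_k^t$, so

$$\gamma\sum_t(B_k^t-C_k^t)\le\lambda_k^1-\lambda_k^{T+1}\le\lambda_k^1+2\gamma.$$

Sum over $k$ and divide by $\gamma T$. ∎

### C. Proof of Lemma 1

Let $u(z)=\int_0^1e^{-zv}\,dv>0$, so that $z\,u(z)=1-e^{-z}$. On $[0,\infty)$, the function $u$ decreases, while $e^{z/2}u(z)=\int_0^1\cosh(zv/2)\,dv$ increases. Since $Z$ and $m$ lie in $[0,s]$,

$$m\,u(m)=1-e^{-m}=\mathbb E[Z\,u(Z)]\ \ge\ h\,u(s)\ \ge\ h\,u(m)\,e^{-(s-m)/2}.$$

Therefore $m\ge h\,e^{-(s-m)/2}\ge h-\frac12h(s-m)$. ∎

### D. Proof of Lemma 2

Write $c=\ln K$, $\Gamma=\Gamma^T$, and $r=\sum_t(m^t-\ell_k^t)$. The left-hand side of (10) equals $r+\Gamma$.

*Reduction to $\Gamma$, following [2], [7]:* Let

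$$F^t(\eta)=-\frac1\eta\ln\Big(\frac1K\sum_je^{-\eta\Lambda_j^t}\Big),\qquad F^t(\infty)=\min_j\Lambda_j^t.$$

By (7)–(8), $m^t=F^t(\eta^t)-F^{t-1}(\eta^t)$. The power mean inequality shows that $F^t$ is nonincreasing in $\eta$, so $F^{t-1}(\eta^t)\ge F^{t-1}(\eta^{t-1})$ for $t\ge2$. Telescoping from $F^0=0$, and then keeping only the term $j=k$ in $F^T$, gives

$$\sum_tm^t\le F^T(\eta^T)\le\Lambda_k^T+\frac c{\eta^T}\le\Lambda_k^T+\Gamma.\tag{14}$$

Thus $r\le\Gamma$, and the left-hand side of (10) is at most $2\Gamma$. If $r+\Gamma\le0$ there is nothing to prove, so we may assume $|r|\le\Gamma$.

*One round:* Put $p=w_+/(w_-+w_+)$ and $q=1-p$. For all real $x,y$,

$$(x+y)(p^2x+q^2y)-xy=(px-qy)^2\ge0.\tag{15}$$

Take $x=m^t-\ell_{\min}^t$, $y=\ell_{\max}^t-m^t$, and $g=h^t-m^t$. By (9), these are nonnegative, with $g\le y$ and $x+y\le d$. Inequality (1) reads $2\Gamma^{t-1}g\le c\,(x+g)\,y$, which also holds trivially when $\Gamma^{t-1}=0$. Using (15),

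$$\begin{aligned}(\Gamma^t)^2-(\Gamma^{t-1})^2&=2\Gamma^{t-1}g+g^2\\&\le c\,xy+(c+1)\,d\,g\\&\le c\,d\,(p^2x+q^2y)+(c+1)\,d\,g.\end{aligned}\tag{16}$$

*Summation:* Over the $T$ rounds, the quantities $x$, $y$, and $g$ sum to at most $w_-+r$, $w_+-r$, and $\Gamma$, respectively. Set

$$Q=p^2w_-+q^2w_+=\frac{w_-w_+}{w_-+w_+}.$$

Since $(p^2-q^2)\,r\le|r|\le\Gamma$, summing (16) gives

$$\Gamma^2\le c\,d\,Q+(2c+1)\,d\,\Gamma.$$

Hence $\Gamma\le\sqrt{c\,d\,Q}+(2c+1)\,d$. Doubling this bound proves (10). ∎

### E. Proof of Theorem 3

By (2), (5), and (6),

$$V_l^t=\mathbf 1\{R_l^t+\delta\ge\tilde\theta^t\}\le\frac{R_l^t+\delta}{\tilde\theta^t}.$$

Averaging over the labels with $Y_l^t=0$ gives, as in [1], [5],

$$P^t\le h^t+\delta/\tilde\theta^t.\tag{17}$$

Let $k$ be a sensor that attains $\Sigma_*$. By (6), $\sum_t\ell_k^t\le\Sigma_*/a$. If $D>0$, then (6) also shows that Lemma 2 applies with

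$$d=\frac Da,\qquad w_-=\frac{\Sigma_*-\Sigma_{\min}}a,\qquad w_+=\frac{\Sigma_{\max}-\Sigma_*}a.$$

It yields $\sum_th^t\le\Sigma_*/a+T\sigma_0$. If $D=0$, the same bound holds because $h^t=\ell_k^t$ for all $t\le T$. Summing (17) proves (13).

Finally, $b=a+1+\mu>a$. Every factor under the square root in (11) is nonnegative and nondecreasing in $b$ on $[a,\infty)$. Replacing $b$ by $a$ and $16/3$ by $4$ turns (11) into (12), so $\sigma_0\le\sigma$. ∎
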